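\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zt}{\mathbb{Z}/2\mathbb{Z}}
\newcommand{\Type}{\mathsf{Type}}
\newcommand{\north}{\mathsf{north}}
\newcommand{\south}{\mathsf{south}}
\newcommand{\merid}{\mathsf{merid}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\ap}{\mathsf{ap}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\Ess}{\mathsf{Ess}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\pto}{\to_\star}

\title[Calculating $\pi_4(\bS^3)$ without a Brunerie number]
{Calculating the Fourth Homotopy Group of the $3$-Sphere
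without a Brunerie Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brunerie's proof in Homotopy Type Theory (HoTT) that
$\pi_4(\bS^3)\cong\Zt$ has two halves: the group is identified with
$\ZZ/\beta\ZZ$ for a certain integer $\beta$, and then $\beta$ is
determined up to sign. We give a short constructive proof in Book HoTT
which needs neither half. Beyond results of the HoTT Book, it relies only
on the existence and classification of Eilenberg--MacLane spaces. It uses
no James construction, Whitehead products, Blakers--Massey theorem,
cohomology rings, Steenrod squares or machine computation. Both the upper
and the lower bound on the order of the group come from exchanging the two
factors of a join of circles. The proof has not been formalised.
\end{abstract}

\maketitle

\section{Introduction}

The homotopy groups of spheres are easy to define and hard to calculate.
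The first one to exhibit the stable behaviour of the Hopf map is
$\pi_4(\bS^3)$, which has been known to have order two since the 1930s. In
Homotopy Type Theory (HoTT)~\cite{HoTT}, where spheres are higher
inductive types and every construction is homotopy invariant, this group
has become a test case for synthetic methods.

The first proof in HoTT is due to Brunerie~\cite{Bru}. Using the James
construction and the Blakers--Massey theorem, he shows that
$\pi_4(\bS^3)\cong\ZZ/\beta\ZZ$, where the \emph{Brunerie number} $\beta$
is the value of a Whitehead product in $\pi_3(\bS^2)\cong\ZZ$. He then
develops cohomology rings, the Hopf invariant and the Gysin sequence in
order to prove that $|\beta|=2$. Ljungstr\"om and M\"ortberg~\cite{LM}
formalised this proof, and found a much shorter replacement for its second
half by lifting the Whitehead product explicitly through the Hopf
fibration. Recently, Cagne~\cite{Cag} gave another replacement, based on
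the James--Hopf invariant. Both still need the conclusion of the first
half.

One can also bound the order of the group from each side separately. A
direct proof that $\pi_4(\bS^3)$ is a quotient of $\Zt$ is given
in~\cite[Section~6.4]{LM}, and another was announced by Baker~\cite{Bak}.
The difficulty then lies in showing that the group is not trivial.
Ljungstr\"om and W\"arn~\cite{LW} deduce this from their theory of
Steenrod squares. As reported in~\cite{LM}, Jack~\cite{Jac} obtained it by
a machine computation in \texttt{cubicaltt}.

In this paper, we prove both bounds by elementary means, and so obtain
$\pi_4(\bS^3)\cong\Zt$ in Book HoTT without excluded middle or choice
(Theorem~\ref{thm:main}). Let $K:=\|\bS^2\|_2$. The path types
$L_x:=(\star=x)$ form a family of circles over $K$, so their joins
$L_x*L_x$ form a family of $3$-spheres. Its total space is $\bS^2$. This
description provides a self-map of $\bS^2$ which negates $\pi_2$ and fixes
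$\pi_3$, and the upper bound follows. For the lower bound, let $Q\,x$ be
the type of maps $L_x*L_x\to K(\Zt,3)$ which are not null-homotopic. Each
point of $\bS^2$ determines a translation of $K$, and we make three
observations.
\begin{enumerate}
\item If $\pi_4(\bS^3)$ were trivial, every translation-invariant family
  of merely inhabited $3$-types over $K$ would merely have a section.
\item The family $Q$ is translation-invariant. The obstruction lies in a
  group of order two and is a sum of two terms, one for each factor of the
  join. By symmetry, these terms are equal.
\item The family $Q$ has no section, since every map
  $\bS^2\to K(\Zt,3)$ is null-homotopic.
\end{enumerate}

Several of the ideas involved have earlier sources. The description of
$\bS^2$ is an instance of Ganea's fibration~\cite{Gan}, and such fibrewise
joins were used in HoTT by Buchholtz and Rijke~\cite{BR}. The upper bound
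is a version of the classical argument that the Hopf map commutes with
complex conjugation. The lower bound is modelled on the method of Cartan
and Serre~\cite{CS}: in the cohomology of the $3$-connected cover of
$\bS^3$, which fibres over $\bS^3$ with fibre $K(\ZZ,2)$, the number $2$
appears when the Leibniz rule is applied to a square. In classical terms,
$Q$ is classified by a mod~$2$ Euler class, the square of the generator of
$H^2(K;\Zt)$, although we never use this. Finally, observation~(1) is
proved with a family of codes over $\bS^3$ of the kind used
in~\cite[Section~4.2]{LM}, but no decoding map is needed. Our contribution
is to arrange the argument around the family $Q$, for which (2) and (3)
can be proved without cup products, spectral sequences or the Hurewicz
theorem.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:hott} states the results that we import. In
Section~\ref{sec:upper}, we study the family of joins and prove the upper
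bound. Section~\ref{sec:lower} treats the three observations in turn and
ends with the main theorem. In Section~\ref{sec:conclusion}, we compare
the proof with its predecessors.

\medskip\noindent\textbf{Formalisation.}
Unlike the proofs in~\cite{LM} and~\cite{Cag}, ours has not been checked
in a proof assistant, and we make no claims about the normalisation of any
term.

\section{Background from Homotopy Type Theory}\label{sec:hott}

We work in the type theory of the HoTT Book~\cite{HoTT}, with univalence
and higher inductive types. Nothing in this section is new.

\subsection{Notation and first results on spheres}

We write $x=y$ for path types, $(x:A)\to P\,x$ for the type of sections of
a family $P$, $\star$ for basepoints and $A\pto B$ for pointed maps. The
word \emph{merely} indicates propositional truncation. When proving a
proposition, we freely use data which merely exist. The join $A*B$ is the
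pushout of the projections $A\leftarrow A\times B\to B$. It is functorial
in both arguments, and exchanging the two legs of the span gives a natural
equivalence $\tau:A*B\simeq B*A$. The sphere $\bS^{n+1}$ is the suspension
of $\bS^n$. It has constructors $\north$, $\south$ and $\merid$, and is
pointed by $\north$.

Besides the basic theory of truncations and connectedness
\cite[Chapter~7]{HoTT} and the long exact sequence of homotopy groups of a
fibration~\cite[Theorem~8.4.6]{HoTT}, we use the following.

\begin{prop}[{\cite[Sections~8.1, 8.2, 8.5 and 8.6]{HoTT}}]
\label{prop:book}\leavevmode
\begin{enumerate}
\item For $n\geq1$, the sphere $\bS^n$ is $(n-1)$-connected and
  $\pi_n(\bS^n)\cong\ZZ$. The circle is a $1$-type.
\item There is an equivalence $\bS^1*\bS^1\simeq\bS^3$.
\item (Freudenthal) The map $\sigma:\bS^2\to\Omega\bS^3$ given by
  $\sigma\,s:=\merid\,s\cdot(\merid\,\north)^{-1}$ is $2$-connected.
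\end{enumerate}
\end{prop}

\subsection{Loop spaces and basepoints}\label{sec:basepoints}

We identify $\Omega^n(X,x)$ with $\bS^n\pto(X,x)$ by the
suspension--loop adjunction \cite[Section~6.5]{HoTT}. Then $\refl$ is the
constant map, and the action
\[
  \ap^2_f:\Omega^2(X,x)\to\Omega^2(Y,f\,x)
\]
of a function $f:X\to Y$ is post-composition with $f$. This action
preserves concatenation. If $H$ is a homotopy from $f$ to $g$, then
transport along $H\,x$ sends $\ap^2_f\,\omega$ to $\ap^2_g\,\omega$, by
function extensionality and path induction.

In a $1$-connected type, any two points are merely joined by a path, and
any two such paths are merely equal. Transport therefore identifies the
homotopy groups at different basepoints canonically. Thus \emph{unpointed}
maps $f$ between $1$-connected types induce homomorphisms $f_*$ on
homotopy groups, functorially, and homotopic maps induce the same
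homomorphisms. Any map from a pointed type to a connected pointed type can
merely be made pointed, and a pointed map $f$ out of $\bS^n$ represents
the class $f_*[\id]$. Hence two maps from $\bS^2$ to a $1$-connected type
are merely homotopic if they agree on $\pi_2$.

\subsection{Eilenberg--MacLane spaces}

Let $A$ be an abelian group and let $n\geq1$. We say that a pointed type
\emph{is a $K(A,n)$} if it is an $(n-1)$-connected $n$-type whose $n$th
homotopy group is merely isomorphic to $A$. This is a proposition, so by
connectedness it does not depend on the basepoint. A connected pointed
type is a $K(A,n+1)$ exactly when its loop space is a $K(A,n)$.

\begin{thm}[{\cite{LF}, \cite[Theorems~1 and~4]{BDR}}]\label{thm:em}
For all such $A$ and $n$, there is a $K(A,n)$. If $X$ is a $K(A,n)$ and
$Y$ is a $K(A',n)$, then
\[
  \pi_n:(X\pto Y)\to\mathrm{Hom}(\pi_n(X),\pi_n(Y))
\]
is an equivalence, under which pointed equivalences correspond to
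isomorphisms.
\end{thm}

There is exactly one isomorphism between two groups of order two. So
\emph{if $X$ and $Y$ are both a $K(\Zt,n)$, then the type of pointed
equivalences from $X$ to $Y$ is contractible}.

\section{Joins of circles and the upper bound}\label{sec:upper}

In this section, we show that $\pi_4(\bS^3)$ is a quotient of $\Zt$.

\subsection{The $2$-sphere as a total space}

Let $K:=\|\bS^2\|_2$, pointed by $\star:=|\north|$. This is a $K(\ZZ,2)$.
For $x:K$, let $L_x:=(\star=x)$, and write $L$ for $L_\star=\Omega K$.
Both $L$ and $\bS^1$ are a $K(\ZZ,1)$, so $L\simeq\bS^1$ and
$L*L\simeq\bS^3$.

\begin{defi}[The total space of joins]
Let $T:=\Sigma_{x:K}(L_x*L_x)$, and let $i:L*L\to T$ be the inclusion
$i\,j:=(\star,j)$ of the fibre over $\star$.
\end{defi}

\begin{lem}\label{lem:total}
There is an equivalence $T\simeq\bS^2$. Moreover,
$\fst_*:\pi_2(T)\to\pi_2(K)$ and $i_*:\pi_3(L*L)\to\pi_3(T)$ are
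isomorphisms. In particular, $\pi_3(\bS^2)\cong\ZZ$.
\end{lem}

\begin{proof}
Taking total spaces preserves pushouts: by currying, a cocone under a span
of total spaces is the same as a family of cocones. Thus $T$ is the
pushout of
\[
  \Sigma_{x:K}L_x\longleftarrow\Sigma_{x:K}(L_x\times L_x)
  \longrightarrow\Sigma_{x:K}L_x .
\]
The outer types are contractible. Contracting $x$ together with the first
path shows that the middle type is equivalent to $L\simeq\bS^1$. Hence $T$
is equivalent to the suspension of $\bS^1$. The two isomorphisms come from
the long exact sequence of $L*L\to T\to K$, since $\pi_1(L*L)$,
$\pi_2(L*L)$, $\pi_3(K)$ and $\pi_4(K)$ vanish.
\end{proof}

\subsection{A reflection of the $2$-sphere}

Here is our first use of the symmetry $\tau$.

\begin{lem}\label{lem:square}
For any equivalence $c:L\simeq L$, the map $c*c$ induces the identity on
$\pi_3(L*L)$.
\end{lem}

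\begin{proof}
Each self-equivalence of $L*L$ acts on $\pi_3(L*L)\cong\ZZ$ by a sign.
Since $\tau\circ(\id*c)=(c*\id)\circ\tau$, the maps $\id*c$ and $c*\id$
have the same sign. Their composite $c*c$ therefore has sign $+1$.
\end{proof}

\begin{prop}\label{prop:reflection}
There is a map $r:\bS^2\to\bS^2$ which induces negation on $\pi_2$ and the
identity on $\pi_3$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:total}, we may work with $T$ in place of $\bS^2$.
Theorem~\ref{thm:em} gives an equivalence $\nu:K\simeq K$ which negates
$\pi_2(K)$, together with a path $\nu_0:\star=\nu(\star)$. For $x:K$, let
$c_x:L_x\simeq L_{\nu(x)}$ be the equivalence
$\ell\mapsto\nu_0\cdot\ap_\nu\,\ell$. Define
\[
  r(x,j):=(\nu(x),(c_x*c_x)\,j).
\]
Since $\fst\circ r=\nu\circ\fst$, the map $r$ negates $\pi_2(T)$.

Given $y:K$, a path $\star=y$ and an equivalence $d:L\simeq L_y$, the map
$j\mapsto(y,(d*d)\,j)$ is equal to $i\circ(c*c)$ for some $c:L\simeq L$.
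Indeed, after path induction we may take $c:=d$. Applying this to $\nu_0$
and $c_\star$ gives $r\circ i=i\circ(c*c)$. By Lemma~\ref{lem:square}, we
have $r_*\circ i_*=i_*$ on $\pi_3$, where $i_*$ is an isomorphism.
\end{proof}

Fix a generator $\eta$ of $\pi_3(\bS^2)$, and let $g:=\sigma_*\eta$ be its
suspension in $\pi_3(\Omega\bS^3)\cong\pi_4(\bS^3)$.

\begin{thm}[Upper bound]\label{thm:upper}
The element $g$ generates $\pi_4(\bS^3)$, and $2g=0$.
\end{thm}

\begin{proof}
The fibre of $\sigma$ is $2$-connected, so $\sigma_*$ is surjective on
$\pi_3$ by the long exact sequence. Thus $g$ is a generator.

Path inversion $\inv:\Omega\bS^3\to\Omega\bS^3$ negates $\pi_n$ for
$n\geq1$. To see this, note that concatenation induces a homomorphism
$\pi_n\times\pi_n\to\pi_n$ which is the identity on each factor, and hence
is addition, and that $p\mapsto p\cdot p^{-1}$ is constant. It follows
that $\sigma\circ r$ and $\inv\circ\sigma$ agree on $\pi_2$. Since
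$\Omega\bS^3$ is $1$-connected, they are merely homotopic, and so
\[
  g=\sigma_*(r_*\eta)=\inv_*(\sigma_*\eta)=-g.\qedhere
\]
\end{proof}

\section{Invariant families and the proof that
\texorpdfstring{$\pi_4(\bS^3)\cong\Zt$}{pi4(S3) is Z/2Z}}\label{sec:lower}

It remains to show that $g\neq0$. The first three subsections correspond
to the three observations in the introduction.

\subsection{Translations and invariant families}

For $x:K$, the type $\Omega^2(K,x)$ is a set, as $K$ is a $2$-type. Since
$K$ is $1$-connected, any element over $\star$ of a family of sets on $K$
extends to a section \cite[Section~7.5]{HoTT}. So there is a section
\[
  \alpha:(x:K)\to\Omega^2(K,x)
\]
such that $\alpha_\star:\bS^2\pto K$ is the truncation map. For $s:\bS^2$
and $x:K$, we write $s\oplus x:=\alpha_x(s)$. By construction,
\[
  \north\oplus x=x\qquad\text{and}\qquad s\oplus\star=|s|.
\]
The translation $x\mapsto s\oplus x$ is an equivalence when $s$ is
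$\north$, and hence for every $s$, since $\bS^2$ is connected.

\begin{defi}[Invariance]
A map $q$ from $K$ to any type is \emph{invariant} if there merely is a
function $(s:\bS^2)\,(x:K)\to q(s\oplus x)=q\,x$.
\end{defi}

No coherence is required of these paths. The definition applies in
particular to families $Q:K\to\Type$.

\begin{prop}\label{prop:section}
Suppose that $\pi_4(\bS^3)$ is trivial. Let $Q:K\to\Type$ be an invariant
family of $3$-types with $Q\,\star$ merely inhabited. Then $Q$ merely has
a section.
\end{prop}

\begin{proof}
The goal is a proposition, so we may fix $a_0:Q\,\star$ and a family of
equivalences $\theta_{s,x}:Q\,x\simeq Q(s\oplus x)$. The total space
$Y:=\Sigma_{x:K}Q\,x$ is a $3$-type. For $s:\bS^2$, the map
\[
  e_s:Y\to Y,\qquad e_s(x,a):=(s\oplus x,\theta_{s,x}\,a)
\]
is an equivalence, being a fibrewise equivalence over an equivalence.
Define $\Code:\bS^3\to\Type$ by sending both poles to $Y$ and $\merid\,s$
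to the path given by $e_s$ and univalence. Let $W$ be the path type
$\north=\south$ in $\bS^3$. Transporting $(\star,a_0)$ in $\Code$ defines
a map $W\to Y$, and thus a map
\[
  t:\|W\|_3\to Y\qquad\text{with}\qquad t\,|\merid\,s|=e_s(\star,a_0).
\]

Since $W\simeq\Omega\bS^3$, the type $\|W\|_3$ is connected and its third
loop space is equivalent to $\pi_4(\bS^3)$, which is contractible by
assumption. Therefore $\|W\|_3$ is a $2$-type
\cite[Theorem~7.2.9]{HoTT}. We may then define $h:K\to\|W\|_3$ by
$h\,|s|:=|\merid\,s|$. For $s:\bS^2$, we have
\[
  \fst(t(h\,|s|))=s\oplus\star=|s|.
\]
By truncation induction, $\fst\circ t\circ h$ is homotopic to the identity
of $K$. So $t\circ h$ yields a section of $Q$.
\end{proof}

\subsection{Diagonals of symmetric maps}

The next result supplies invariant maps. It takes the place of the
classical fact that the derivative of a square vanishes modulo $2$.

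\begin{prop}\label{prop:diagonal}
Let $B$ be a $K(\Zt,4)$, in any universe. Let $m:K\times K\to B$ be a map
with a family of paths $\gamma_{x,y}:m(x,y)=m(y,x)$. Then the map
$q\,x:=m(x,x)$ is invariant.
\end{prop}

\begin{proof}
Consider the set
\[
  G:=\bigl\|\,(x:K)\to\Omega^2(B,q\,x)\,\bigr\|_0 ,
\]
which is a group under pointwise concatenation. We first show that it has
order two. Each $\Omega^2(B,q\,x)$ is a $K(\Zt,2)$, and so has a unique
pointed equivalence with $\Omega^2B$. These equivalences give a bijection
$G\simeq\|K\to\Omega^2B\|_0$. Next, consider
\[
  \pi_2:\|K\to\Omega^2B\|_0\to
  \mathrm{Hom}(\pi_2(K),\pi_2(\Omega^2B))\cong\mathrm{Hom}(\ZZ,\Zt).
\]
This map is well defined by Section~\ref{sec:basepoints}. It is a
bijection by Theorem~\ref{thm:em}, since every map $K\to\Omega^2B$ can
merely be made pointed. Thus $G$ has two elements.

Now define three sections of $x\mapsto\Omega^2(B,q\,x)$ by
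\[
  u_x:=\ap^2_{m(-,x)}\,\alpha_x,\qquad
  v_x:=\ap^2_{m(x,-)}\,\alpha_x,\qquad
  w_x:=\ap^2_{q}\,\alpha_x .
\]
Concatenation in
$\Omega^2(K\times K,(x,x))\simeq\Omega^2(K,x)\times\Omega^2(K,x)$ is
componentwise, so
\[
  (\alpha_x,\alpha_x)=(\alpha_x,\refl)\cdot(\refl,\alpha_x).
\]
The three pairs are the images of $\alpha_x$ under $y\mapsto(y,y)$,
$y\mapsto(y,x)$ and $y\mapsto(x,y)$, respectively. Applying $\ap^2_m$
therefore gives $w_x=u_x\cdot v_x$. Hence $[w]=[u]+[v]$ in $G$.

The paths $\gamma_{y,x}$ form a homotopy from $m(-,x)$ to $m(x,-)$, so
transport along $\gamma_{x,x}:q\,x=q\,x$ sends $u_x$ to $v_x$. Transport
in the family $b\mapsto\Omega^2(B,b)$ is an equivalence which preserves
concatenation. Transporting along $\gamma_{x,x}$ for each $x$ is thus an
automorphism of $G$ which sends $[u]$ to $[v]$. As $G$ has order two, we
get $[u]=[v]$ and then $[w]=0$.

This means that there merely is a function $(x:K)\to w_x=\refl$. Viewed as
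maps out of $\bS^2$, the two sides are $s\mapsto q(s\oplus x)$ and the
constant map at $q\,x$. So $q$ is invariant.
\end{proof}

\subsection{A family without sections}

Fix a type $M$ which is a $K(\Zt,3)$, and let
\[
  B:=\Sigma_{X:\Type}\|X\simeq M\|_{-1},
\]
pointed by $M$. The following description of $B$ is well known;
see~\cite{Shu,BCFR} for related results in HoTT.

\begin{lem}\label{lem:baut}
The type $B$ is a $K(\Zt,4)$.
\end{lem}

\begin{proof}
By univalence, $B$ is connected and $\Omega B\simeq(M\simeq M)$. Consider
the map $(M\simeq M)\to M$ given by evaluation at the basepoint. Its fibre
over $z:M$ is the type of pointed equivalences from $(M,\star)$ to
$(M,z)$. This is contractible, since both are a $K(\Zt,3)$. Hence
$\Omega B\simeq M$.
\end{proof}

\begin{defi}[Essential maps]
A map $f:X\to M$ is \emph{null} if there merely are a point $z:M$ and a
homotopy from $f$ to the constant map at $z$. We write $\Ess(X)$ for the
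subtype of $X\to M$ consisting of the maps which are not null.
\end{defi}

\begin{lem}\label{lem:ess}
Evaluation at $\north$ is an equivalence $\Ess(\bS^3)\simeq M$.
\end{lem}

\begin{proof}
The fibre over $z:M$ consists of those $f:\bS^3\pto(M,z)$ whose underlying
map is not null. As $M$ is a $3$-type, the type $\bS^3\pto(M,z)$ is a set,
namely $\pi_3(M,z)$. Its zero element is null. Conversely, a null map $f$
induces zero on $\pi_3$, so that $[f]=f_*[\id]=0$. The fibre is therefore
the type of non-zero elements of a group of order two, which is
contractible.
\end{proof}

We now use the symmetry of the join for the second time.

\begin{prop}\label{prop:family}
The family $Q\,x:=\Ess(L_x*L_x)$ is an invariant family of merely
inhabited $3$-types over $K$, and it has no section.
\end{prop}

\begin{proof}
Since $K$ is connected, $L_x*L_y$ is merely equivalent to
$L*L\simeq\bS^3$ for all $x,y:K$. By Lemma~\ref{lem:ess}, the type
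$\Ess(L_x*L_y)$ is then merely equivalent to $M$. In particular, it is a
merely inhabited $3$-type, and we have a map
\[
  m:K\times K\to B,\qquad m(x,y):=\Ess(L_x*L_y).
\]
Univalence turns $\tau$ into a path $L_x*L_y=L_y*L_x$. Applying $\Ess$
gives a path $m(x,y)=m(y,x)$, as $B$ is a subtype of the universe. By
Lemma~\ref{lem:baut} and Proposition~\ref{prop:diagonal}, the map
$x\mapsto m(x,x)$ is invariant. Hence so is its underlying family $Q$.

A section of $Q$ would uncurry to a map $f:T\to M$ such that $f\circ i$ is
not null. But $T\simeq\bS^2$ by Lemma~\ref{lem:total}, and $M$ is
$2$-connected. So $f$ is null, and then $f\circ i$ is null as well.
\end{proof}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
$\pi_4(\bS^3)\cong\Zt$. The non-zero element is the suspension of a
generator of $\pi_3(\bS^2)$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:upper}, sending $1$ to $g$ defines a surjective
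homomorphism $\Zt\to\pi_4(\bS^3)$. If $g=0$, then $\pi_4(\bS^3)$ is
trivial, and Propositions~\ref{prop:section} and~\ref{prop:family}
contradict each other. Thus $g\neq0$. An element of the kernel is either
$0$ or $1$, and we have just excluded the second case. The homomorphism is
therefore also injective.
\end{proof}

Note that the contradiction is used only to prove a negation, and that the
final case distinction takes place in $\Zt$. Neither step needs excluded
middle.

\section{Conclusion}\label{sec:conclusion}

We have proved that $\pi_4(\bS^3)\cong\Zt$ by studying one family of joins
over $\|\bS^2\|_2$. The earlier pen-and-paper proofs in HoTT discussed in
the introduction need the following, in addition to the material of the
HoTT Book.
\begin{enumerate}
\item Brunerie~\cite{Bru} first proves $\pi_4(\bS^3)\cong\ZZ/\beta\ZZ$.
  This uses the James construction, the identification of its second stage
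  with the cofibre of a Whitehead product, and the Blakers--Massey
  theorem. He then uses cohomology rings, the Hopf invariant and the Gysin
  sequence.
\item The direct proof of Ljungstr\"om and M\"ortberg~\cite{LM} keeps the
  first step, with an encode--decode argument in place of the full James
  construction. It then traces the Whitehead product through a chain of
  explicit isomorphisms.
\item Cagne~\cite{Cag} also keeps the first step. He then evaluates a
  James--Hopf invariant, using the cup product on the torus.
\item Ljungstr\"om and W\"arn~\cite{LW} combine the upper bound
  of~\cite{LM} with the construction and properties of the Steenrod
  squares.
\end{enumerate}
For the present proof, the corresponding list consists of
Theorem~\ref{thm:em}. That theorem concerns only types with a single
non-trivial homotopy group, and it has been formalised~\cite{BDR}. The
proof also involves very little path algebra. The symmetry $\gamma$ and
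the equivalences $\theta$ need satisfy no coherence conditions, and their
effect is never calculated. In both uses of the symmetry of the join, it
is enough to know that two quantities are equal.

Combined with Brunerie's isomorphism $\pi_4(\bS^3)\cong\ZZ/\beta\ZZ$
\cite[Corollary~3.4.5]{Bru}, Theorem~\ref{thm:main} gives $|\beta|=2$ as a
consequence, although it says nothing about the sign of $\beta$. A natural
next step is to formalise the argument in Cubical Agda, and to see whether
the family $Q$ can help with the challenge in~\cite[Section~6.4]{LM} of
distinguishing $g$ from $0$ by normalisation.

\begin{thebibliography}{BCFR23}

\bibitem[Bak24]{Bak}
R.~Baker.
Eckmann--Hilton and the Hopf fibration.
Extended abstract, Workshop on Homotopy Type Theory / Univalent
Foundations, 2024.

\bibitem[BCFR23]{BCFR}
U.~Buchholtz, J.~D.~Christensen, J.~G.~T.~Flaten and E.~Rijke.
Central H-spaces and banded types.
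arXiv:2301.02636, 2023.

\bibitem[BDR18]{BDR}
U.~Buchholtz, F.~van Doorn and E.~Rijke.
Higher groups in homotopy type theory.
In \emph{LICS 2018}. Theorem numbers refer to arXiv:1802.04315.

\bibitem[BR17]{BR}
U.~Buchholtz and E.~Rijke.
The real projective spaces in homotopy type theory.
In \emph{LICS 2017}.

\bibitem[Bru16]{Bru}
G.~Brunerie.
\emph{On the homotopy groups of spheres in homotopy type theory}.
PhD thesis, Universit\'e Nice Sophia Antipolis, 2016. arXiv:1606.05916.

\bibitem[Cag26]{Cag}
P.~Cagne.
The James--Hopf invariant in univalent foundations: or how Brunerie's
number is $-2$, yet again.
arXiv:2612.07924, 2026.

\bibitem[CS52]{CS}
H.~Cartan and J.-P.~Serre.
Espaces fibr\'es et groupes d'homotopie, I and II.
\emph{C.~R.\ Acad.\ Sci.\ Paris} 234, 1952.

\bibitem[Gan65]{Gan}
T.~Ganea.
A generalization of the homology and homotopy suspension.
\emph{Comment.\ Math.\ Helv.} 39:295--322, 1965.

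\bibitem[Jac23]{Jac}
T.~Jack.
$\pi_4\bS^3\not\cong1$ and another Brunerie number in CCHM.
Extended abstract, Second International Conference on Homotopy Type
Theory, 2023.

\bibitem[LF14]{LF}
D.~R.~Licata and E.~Finster.
Eilenberg--MacLane spaces in homotopy type theory.
In \emph{CSL-LICS 2014}.

\bibitem[LM23]{LM}
A.~Ljungstr\"om and A.~M\"ortberg.
Formalising and computing the fourth homotopy group of the $3$-sphere in
Cubical Agda.
arXiv:2302.00151. Extended version of a paper in \emph{LICS 2023}; section
numbers refer to the extended version.

\bibitem[LW25]{LW}
A.~Ljungstr\"om and D.~W\"arn.
The Steenrod squares via unordered joins.
arXiv:2504.08664, 2025.

\bibitem[Shu14]{Shu}
M.~Shulman.
Fibrations with fiber an Eilenberg--MacLane space.
Post on the Homotopy Type Theory blog, 2014.

\bibitem[Uni13]{HoTT}
The Univalent Foundations Program.
\emph{Homotopy Type Theory: Univalent Foundations of Mathematics}.
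Institute for Advanced Study, 2013.

\end{thebibliography}

\end{document}
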